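# A Necessary and Sufficient Condition for Nearly Monotone Aging of Correlated Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum training loss of a forecaster whose input features are correlated and have different ages. Earlier work shows that this loss is close to a non-decreasing function of the ages if the data form an $\epsilon$-Markov chain. That condition is not necessary, and the error is known only in order. We replace it by an exact criterion. For every finite-valued stationary process, the uniform distance from the training loss to the non-decreasing functions, maximized over 1-mixable losses, equals half of the largest unique information that an older feature vector holds over a fresher one. The proof rests on a converse of the $\epsilon$-data processing inequality. For each individual loss, we also find the optimal error bound under the $\epsilon$-Markov condition. This bound is of order $\epsilon^2$ if and only if the loss is mixable. For the logarithmic loss, we describe all age functions that can occur on a bounded range of ages.

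## I. Introduction

A forecaster often combines readings from several remote sensors, and these readings arrive with different delays. The staleness of each is measured by its *age of information (AoI)* [1]. Scheduling rules that favor fresh data presume that the forecasting loss grows with age. It is therefore useful to know when this is true, and by how much it can fail.

Shisher, Qin, Yang, Yan, and Sun [2] raised this question for correlated features. Their main theorem writes the minimum training loss as a difference $f_1-f_2$ of functions stated to be non-decreasing. It gives $f_2=O(\epsilon^2)$ when the data form an $\epsilon$-Markov chain and the generalized entropy is twice differentiable. For a single feature, [3], [4] weakened the definition of an $\epsilon$-Markov chain and added an $O(\epsilon)$ bound for non-smooth losses. Gaussian autoregressive sources were treated in [5], and scheduling under general functions of an age vector in [6], [7]. These monotonicity results give sufficient conditions only. Their error term is a sum with one unspecified constant for each unit of age.

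A second line of work compares two observations of one target. Blackwell's theorem [8] says when one is at least as good for every loss, and Le Cam's deficiency [9] quantifies the comparison for bounded losses. The *unique information* of Bertschinger et al. [10] vanishes exactly in Blackwell's case. Its square root bounds the difference of risks for bounded losses [11], [12], although [12] notes that the bound may be loose. We are not aware of an earlier identity between unique information and a difference of risks. The closest analogue we know is due to Bołbotowski and Bouchitté [13]. They relate test functions with bounded Hessian to the least variance of a common upper bound in convex order, and their theorem suggested our Lemma 2.

Our contributions are as follows:

- We prove a converse of the $\epsilon$-data processing inequality with no loss in the constant (Lemma 2). It yields a necessary and sufficient condition for near monotonicity, uniform in the ages and valid for any number of features (Theorem 1). The condition is strictly weaker than the $\epsilon$-Markov condition.
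- For every loss, we determine the best error bound that the $\epsilon$-Markov condition can give. For the logarithmic loss, we determine all attainable age functions on a bounded range (Theorem 2). The criterion also extends to dynamic AoI (Theorem 3).
- We show that the functions $f_1,f_2$ of [2] need not be monotone when there are two features, and we supply a valid decomposition with an optimal bound.

## II. System Model

There are $m\ge1$ transmitters and one receiver. Transmitter $l$ produces features $X_{l,t}$, and the receiver predicts a target $Y_t\in\mathcal Y$, where $|\mathcal Y|\geq 2$. The process $\{(X_{1,t},\ldots,X_{m,t},Y_t),\,t\in\mathbb Z\}$ is stationary and finite-valued. We make no positivity assumption on its distribution.

Let $\mathbb N=\{0,1,\ldots\}$. When the age vector is $\delta\in\mathbb N^m$, the receiver holds
$$X_{t-\delta}=(X_{1,t-\delta_1},\ldots,X_{m,t-\delta_m}).$$
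Age vectors are ordered coordinatewise, and $|\delta|=\sum_l\delta_l$. Random age vectors are assumed independent of the process. Logarithms are natural. The symbols $H$, $I$, and $D$ denote Shannon entropy, mutual information, and relative entropy.

## III. Information Theoretic Measures for a General Loss

This section recalls the measures that describe the training loss and compares them with Shannon's.

### A. Minimum Training Loss

A *loss* is a function $L:\mathcal Y\times\mathcal A\to\mathbb R$ that is bounded below. The action set $\mathcal A$ is arbitrary and is regarded as part of the loss. The generalized entropy [14] of a distribution $q$ on $\mathcal Y$ is
$$H_L(q)=\inf_{a\in\mathcal A}\sum_y q(y)L(y,a).$$
It is finite, concave, and upper semicontinuous on the simplex, and hence continuous there [15, Thm. 10.2]. Put
$$H_L(Y|X)=\sum_xP_X(x)H_L(P_{Y|X=x}),\qquad I_L(Y;Z|X)=H_L(Y|X)-H_L(Y|X,Z).$$
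Concavity gives $I_L\ge0$. The logarithmic loss gives $H_L=H$. The minimum training loss at age $\delta$, taken over all predictors, is
$$h_L(\delta)=H_L(Y_t|X_{t-\delta}).$$

### B. Mixability

For $\eta>0$ and a finitely supported distribution $\pi$ on $\mathcal A$, let
$$\ell_\pi(y)=-\frac1\eta\log\sum_a\pi(a)e^{-\eta L(y,a)},\qquad 
\Gamma_L(\eta)=\sup_{\pi,q}\Big\{H_L(q)-\sum_yq(y)\ell_\pi(y)\Big\}.$$
Taking $\pi$ to be a point mass shows that $\Gamma_L(\eta)\ge0$.

**Definition 1 (Mixable Loss).** A loss is *$\eta$-mixable* if $\Gamma_L(\eta)=0$. Let $\eta_L$ be the supremum of such $\eta$, with $\eta_L=0$ if there is none. The loss is *mixable* if $\eta_L>0$.

The notion is due to Vovk [16]. His condition asks that each $\pi$ admit an action with $L(\cdot,a)\le\ell_\pi$, which implies $\Gamma_L(\eta)=0$. Let $\mathcal M$ be the class of 1-mixable losses, so that $L$ is $\eta$-mixable exactly when $\eta L\in\mathcal M$. Let $\mathcal M_\infty\subset\mathcal M$ consist of the bounded losses that satisfy Vovk's condition with $\eta=1$ and whose entropy is infinitely differentiable on the closed simplex.

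For any loss, define
$$\omega_L(r)=\inf_{\eta>0}\Big\{\frac r\eta+\Gamma_L(\eta)\Big\},\qquad r\ge0. \tag{1}$$

**Lemma 1.** *The following hold for every loss $L$.*

*(a) $\omega_L(r)=\sup\{I_L(Y;V|U): I(Y;V|U)\le r\}$, where the supremum is over finite-valued triples with $Y\in\mathcal Y$. Moreover, $\omega_L(r)\to\omega_L(0)=0$ as $r\downarrow0$.*

*(b) These statements are equivalent: $L$ is $\eta$-mixable; $H-\eta H_L$ is concave; $\omega_L(r)\le r/\eta$ for all $r$. Moreover, $\lim_{r\downarrow0}\omega_L(r)/r=1/\eta_L$.*

*(c) If the values of $L$ lie in an interval of length $B$, then $\omega_L(r)\le B\sqrt{r/2}$.*

*Proof.* See Appendix D. ∎

The concavity criterion in (b) is known for regular proper losses [17], and bounds of type (c) appear in [18].

## IV. Impact of Freshness on the Minimum Training Loss

We first give the exact criterion for a fixed process. We then fix the loss and optimize over processes, and finally allow the ages to be random.

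### A. Training Loss under Constant AoI

**Definition 2 ($\epsilon$-Markov Condition [2], [4]).** The process is *$\epsilon$-Markov* if
$$I(Y_t;X_{t-\delta'}|X_{t-\delta})\le\epsilon^2\quad\text{for all }\delta\le\delta'. \tag{2}$$

This is the form used in [4]. The $\chi^2$ form used in [2] implies it, since relative entropy is at most $\chi^2$-divergence.

Condition (2) restricts the joint law of two feature vectors, whereas the predictor sees only one of them. The next quantity discards the part of the joint law that the predictor never sees.

**Definition 3 (Unique Information [10]).** For finite-valued $Y,X,Z$,
$$\mathsf{UI}(Y;Z\setminus X)=\min\big\{I_Q(Y;Z|X):\ Q_{Y,X}=P_{Y,X},\ Q_{Y,Z}=P_{Y,Z}\big\}. \tag{3}$$

**Lemma 2 ($\epsilon$-data processing inequality and its converse).** *For every loss $L$,*
$$H_L(Y|X)\le H_L(Y|Z)+\omega_L\big(\mathsf{UI}(Y;Z\setminus X)\big). \tag{4}$$
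*Furthermore,*
$$\sup_{L\in\mathcal M}\big[H_L(Y|X)-H_L(Y|Z)\big]=\mathsf{UI}(Y;Z\setminus X), \tag{5}$$
*and the supremum is unchanged if $\mathcal M$ is replaced by $\mathcal M_\infty$.*

*Proof.* See Appendix E. ∎

In words, $Z$ beats $X$ by at most $\epsilon^2$ under every 1-mixable loss exactly when the two pair distributions can be joined into an $\epsilon$-Markov chain. The case $\epsilon=0$ recovers Blackwell's theorem.

For the process, define
$$\epsilon_*^2=\sup_{\delta\le\delta'}\mathsf{UI}(Y_t;X_{t-\delta'}\setminus X_{t-\delta}). \tag{6}$$
The true joint law is feasible in (3), so every $\epsilon$-Markov process has $\epsilon_*\le\epsilon$. We measure the failure of monotonicity by
$$\nu_L=\inf_{g\ \text{non-decreasing}}\ \sup_{\delta\in\mathbb N^m}|h_L(\delta)-g(\delta)|. \tag{7}$$

We use two classical constructions, the monotone envelope (cf. [19]) and the negative variation from the Jordan decomposition:
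$$g_L(\delta)=\inf_{\delta'\ge\delta}h_L(\delta'),\qquad 
F_2(\delta)=\max\sum_{k=1}^{|\delta|}\big[h_L(\delta^{k-1})-h_L(\delta^k)\big]^+. \tag{8}$$
The maximum is over paths $0=\delta^0\le\cdots\le\delta^{|\delta|}=\delta$ that raise one coordinate by one at each step. Put $F_1=h_L+F_2$.

**Theorem 1.** *Consider any finite-valued stationary process with $m\geq1$ features.*

*(a) For every loss, $F_1$ and $F_2$ are non-decreasing and $h_L=F_1-F_2$. Every decomposition $h_L=G_1-G_2$ into non-decreasing functions satisfies $G_2-G_2(0)\ge F_2$.*

*(b) For every loss, $g_L$ is non-decreasing, and for all $\delta\in\mathbb N^m$,*
$$0\le h_L(\delta)-g_L(\delta)\le\omega_L(\epsilon_*^2),\qquad 
\nu_L\le\tfrac12\,\omega_L(\epsilon_*^2),\qquad 
F_2(\delta)\le\Big\lceil\frac{|\delta|}2\Big\rceil\omega_L(\epsilon_*^2). \tag{9}$$
*If $L$ is $\eta$-mixable, then $\omega_L(\epsilon_*^2)\le\epsilon_*^2/\eta$.*

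*(c) Conversely,*
$$\sup_{L\in\mathcal M}\nu_L=\sup_{L\in\mathcal M_\infty}\nu_L=\frac{\epsilon_*^2}{2}. \tag{10}$$
*Hence $\nu_L\le\epsilon^2/(2\eta)$ holds for all $\eta>0$ and all $\eta$-mixable losses if and only if $\epsilon_*\le\epsilon$.*

*Proof.* See Appendix A. ∎

Part (b) weakens the hypothesis of [2, Thm. 1] and [4, Thm. 1] and needs no smoothness. The approximation error depends on the process only through $\epsilon_*$, and it does not accumulate with age. Part (c) holds for each individual process. It shows that the hypothesis cannot be weakened further, even if only bounded losses with smooth entropy are considered.

The parameter $\epsilon_*$ is determined by the laws of $(Y_t,X_{t-\delta})$, which are what a training set of features, ages, and labels records. Each term of (6) is a finite convex program.

**Remark.** If $H_L$ is twice continuously differentiable on the closed simplex, then $L$ is mixable (Section V-A). The earlier local estimates for entropies that are smooth only in the interior also hold with $\epsilon_*$ in place of $\epsilon$. Suppose that each posterior $q=P_{Y_t|X_{t-\delta}=x}$ has a vector $v_q$ such that
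$$H_L(p)\ge H_L(q)+\langle v_q,p-q\rangle-\tfrac\kappa2\|p-q\|_1^2\quad\text{for all }p. \tag{11}$$
Then (9) holds with $\kappa\epsilon_*^2$ in place of $\omega_L(\epsilon_*^2)$; see Appendix A. By Taylor's theorem, such a $\kappa$ exists if $H_L$ is $C^2$ in the interior and the posteriors stay in a compact subset of it.

### B. Optimal Bounds for Each Loss

Let $\mathcal E_\epsilon$ be the class of stationary $\epsilon$-Markov processes with $m$ features, target alphabet $\mathcal Y$, and arbitrary finite feature alphabets.

**Theorem 2.** *Fix $m\ge1$ and $\epsilon\ge0$.*

*(a) For every loss $L$ and every $\delta\in\mathbb N^m$,*
$$\sup_{\mathcal E_\epsilon}\nu_L=\tfrac12\,\omega_L(\epsilon^2),\qquad 
\sup_{\mathcal E_\epsilon}F_2(\delta)=\Big\lceil\frac{|\delta|}2\Big\rceil\omega_L(\epsilon^2). \tag{12}$$
*In particular, $\sup_{\mathcal E_\epsilon}\nu_L=O(\epsilon^2)$ as $\epsilon\to0$ if and only if $L$ is mixable. The best constant is then $1/(2\eta_L)$.*

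*(b) Let $\mathcal B=\{0,\ldots,N\}^m$. A function $h:\mathcal B\to[0,\log|\mathcal Y|]$ agrees on $\mathcal B$ with the minimum logarithmic training loss of some process in $\mathcal E_\epsilon$ if and only if*
$$h(\delta)\le h(\delta')+\epsilon^2\quad\text{for all }\delta\le\delta'\text{ in }\mathcal B. \tag{13}$$

*Proof.* See Appendix B. ∎

By Theorems 1(a) and 2(a), the subtracted term of every monotone decomposition grows linearly with age in the worst case. This is why the uniform approximation uses $g_L$ instead of $F_1$. Part (b) says that, for the logarithmic loss on a bounded range of ages, (13) is the only constraint imposed by the $\epsilon$-Markov condition.

### C. Training Loss under Dynamic AoI

If the age vector $\Delta$ is random and is given to the predictor, the minimum training loss is $H_L(Y_t|X_{t-\Delta},\Delta)=\mathbb E\,h_L(\Delta)$. Write $\Delta\le_{st}\Delta'$ if $\mathbb E\,g(\Delta)\le\mathbb E\,g(\Delta')$ for every bounded non-decreasing $g$.

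**Theorem 3.** *(a) If $\Delta\le_{st}\Delta'$, then for every loss,*
$$\mathbb E\,h_L(\Delta)-\mathbb E\,h_L(\Delta')\le\omega_L(\epsilon_*^2). \tag{14}$$
*The supremum of the left side over all such pairs and all $L\in\mathcal M$ is $\epsilon_*^2$.*

*(b) For any finitely supported $\Delta$ and $\Delta'$, ordered or not,*
$$\sup_{L\in\mathcal M}\big[\mathbb E\,h_L(\Delta)-\mathbb E\,h_L(\Delta')\big]=\mathsf{UI}\big(Y_t;(X_{t-\Delta'},\Delta')\setminus(X_{t-\Delta},\Delta)\big).$$

*Proof.* See Appendix C. ∎

This sharpens [2, Thm. 2]. The bound (14) needs no moment condition on the ages.

## V. Case Studies

### A. Common Losses

Along a direction $v$ with $\sum_yv_y=0$, the second derivative of $H$ at an interior point $q$ is $-\sum_yv_y^2/q(y)\le-\|v\|_1^2$. By Lemma 1(b), every loss whose entropy has a bounded Hessian is therefore mixable.

For the logarithmic loss, Theorem 1 gives $\nu_L\le\epsilon_*^2/2$.

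For the quadratic loss with targets in an interval of length $B$, the second derivative of $H_L$ is $-2(\sum_yyv_y)^2\ge-B^2\|v\|_1^2/2$. The loss is thus $(2/B^2)$-mixable, and $\nu_L\le B^2\epsilon_*^2/4$.

For the 0–1 loss, let $Y$ be uniform on two symbols and let $V$ report it correctly with probability $\frac12+a$. Then $I_L(Y;V)=a$ and $I(Y;V)=2a^2+O(a^4)$. Together with Lemma 1, this gives $\omega_L(r)\sim\sqrt{r/2}$, so $\sup_{\mathcal E_\epsilon}\nu_L\sim\epsilon/\sqrt8$.

### B. Two Noisy Sensors of One Source

Let $Y_t\in\{\pm1\}$ be a stationary symmetric Markov chain with $\mathbb E[Y_tY_{t-k}]=\rho^k$, where $0<\rho<1$. For $l=1,2$, let $X_{l,t}=Y_tN_{l,t}$. The $N_{l,t}$ are signs with means $c_l\in(0,1)$, independent of each other and of the source.

Given the current features, $Y_t$ is not deterministic, and $\mathbb E[X_{1,t-1}|Y_t,X_{1,t},X_{2,t}]=c_1\rho Y_t$. Hence (2) fails for small $\epsilon$. We show that nevertheless $\epsilon_*=0$, so the training loss is exactly non-decreasing for every loss.

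The law of $(Y_t,X_{t-\delta})$ is invariant under flipping all three signs. It is therefore determined by the two target–feature correlations and the correlation between the features:
$$a=c_1\rho^{\delta_1},\qquad b=c_2\rho^{\delta_2},\qquad s=c_1c_2\rho^{|\delta_1-\delta_2|}.$$
By symmetry, there are two kinds of unit step.

1. Raising $\delta_2$ when $\delta_1\le\delta_2$ gives $(a,\rho b,\rho s)$. This is simulated by multiplying the second feature by an independent sign of mean $\rho$.
2. Raising $\delta_1$ when $\delta_1<\delta_2$ gives $(\rho a,b,s/\rho)$. Put $\xi=c_2\rho^{\delta_2-\delta_1}<\rho$ and
$$u=\frac{\rho^2-\xi^2}{\rho(1-\xi^2)},\qquad v=\frac{c_1\xi(1-\rho^2)}{\rho(1-\xi^2)}.$$
Then $u,v\ge0$ and $u+v\le(\rho^2+\xi)/(\rho+\rho\xi)\le1$. Keep the first feature with probability $u$, overwrite it by the second with probability $v$, and otherwise overwrite it by a fair sign. Since $b=\xi a/c_1$ and $s=c_1\xi$, the new correlations are $(ua+vb,\,b,\,us+v)=(\rho a,b,s/\rho)$.

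Both operations preserve the sign symmetry and do not use $Y_t$. Composing them gives, for any $\delta\le\delta'$, a coupling in (3) with value zero.

The gap between $\epsilon$ and $\epsilon_*$ can be as large as possible. Let $m=1$, let the $X_t$ be independent fair bits, and let $Y_t=X_t\oplus X_{t-1}$. Each single feature is independent of $Y_t$, so $\epsilon_*=0$. Yet (2) requires $\epsilon^2\ge\log2=H(Y_t)$.

### C. The Earlier Decomposition

In [2, Thm. 1(a)], $f_1=h_L+f_2$ and
$$f_2(\delta_1,\delta_2)=\sum_{k=0}^{\delta_1-1}I_L(Y_t;X_{1,t-k-1}|X_{1,t-k},X_{2,t-\delta_2})+\sum_{k=0}^{\delta_2-1}I_L(Y_t;X_{2,t-k-1}|X_{1,t},X_{2,t-k}).$$
Let all features be independent fair bits, and let $Y_t=X_{1,t-1}\oplus X_{2,t}\oplus N_t$ with i.i.d. biased noise bits $N_t$. Use the logarithmic loss and put $c=\log2-H(N_t)>0$.

A set of features is informative only if it contains both $X_{1,t-1}$ and $X_{2,t}$. Hence $f_2(2,0)=c$, $f_2(2,1)=0$, and $h_L(2,0)=h_L(2,1)=\log2$. Both $f_1$ and $f_2$ therefore decrease from $(2,0)$ to $(2,1)$.

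The proof in [2] exchanges the order in which the two ages are raised. This preserves $f_1-f_2$ but not the two parts. The single-feature results of [3], [4] are unaffected, and Theorem 1(a) repairs the statement for all $m$.

## VI. Conclusion

The worst departure of the training loss from monotonicity, over 1-mixable losses, is exactly half of the largest unique information in stale features. For each loss, the function $\omega_L$ gives the optimal bound under the $\epsilon$-Markov condition, and mixability decides whether that bound is quadratic. Our results concern finite alphabets. The processes in Theorem 2 use feature alphabets that grow with the range of ages, and we have not determined the optimal bounds when these alphabets are fixed.

## Appendix A: Proof of Theorem 1

*Part (a):* Let $\delta'$ be obtained from $\delta$ by one unit step. Extending an optimal path gives
$$F_2(\delta')-F_2(\delta)\ge[h_L(\delta)-h_L(\delta')]^+.$$
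Hence both $F_2$ and $F_1=h_L+F_2$ are non-decreasing.

If $h_L=G_1-G_2$ with both parts non-decreasing, then $[h_L(\delta)-h_L(\delta')]^+\le G_2(\delta')-G_2(\delta)$. Summing along an optimal path gives $F_2\le G_2-G_2(0)$.

*Part (b):* Let
$$W_L=\sup_{\delta\le\delta'}[h_L(\delta)-h_L(\delta')].$$
Since $\omega_L$ is non-decreasing, (4) gives $W_L\le\omega_L(\epsilon_*^2)$.

By (8), $g_L$ is non-decreasing and $0\le h_L-g_L\le W_L$. The function $g_L+W_L/2$ then shows that $\nu_L\le W_L/2$. Conversely, if $g$ is non-decreasing and $|h_L-g|\le e$ everywhere, then $h_L(\delta)-h_L(\delta')\le2e$ for all $\delta\le\delta'$. Therefore
$$\nu_L=W_L/2. \tag{15}$$

On a path in (8), group the steps on which $h_L$ strictly decreases into maximal consecutive runs. Each run contributes at most $W_L$. Distinct runs are separated by at least one step, so there are at most $\lceil|\delta|/2\rceil$ runs. This proves (9). The bound for mixable losses is Lemma 1(b).

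*Part (c):* By (15), an exchange of two suprema, and (5),
$$\sup_{L\in\mathcal M}2\nu_L=\sup_{\delta\le\delta'}\,\sup_{L\in\mathcal M}[h_L(\delta)-h_L(\delta')]=\epsilon_*^2.$$
The same calculation applies to $\mathcal M_\infty$. The final equivalence follows from $\nu_{\eta L}=\eta\nu_L$. ∎

*Proof of the remark:* Take $Y=Y_t$, $X=X_{t-\delta}$, $Z=X_{t-\delta'}$, and an optimal $Q$ in (3). Apply (11) with $q=Q_{Y|x}=P_{Y|x}$ and $p=Q_{Y|x,z}$, and average under $Q$. The linear term vanishes. Pinsker's inequality then gives $I_L(Y;Z|X)\le\kappa I(Y;Z|X)$ under $Q$. Since $H_L(Y|Z)\ge H_L(Y|X,Z)$, we obtain $W_L\le\kappa\epsilon_*^2$, and the proof of (b) applies. ∎

## Appendix B: Proof of Theorem 2

Both parts use the following construction.

**Lemma 3.** *Let $(Y,U,V)$ be finite-valued, let $\mathcal B=\{0,\ldots,N\}^m$, and let $\theta:\mathcal B\to[0,1]$. There is a finite-valued stationary process such that, for every loss and every $\delta\in\mathcal B$,*
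$$h_L(\delta)=H_L(Y|U)-\theta(\delta)I_L(Y;V|U), \tag{16}$$
*and, for all $\delta\le\delta'$ in $\mathbb N^m$,*
$$I(Y_t;X_{t-\delta'}|X_{t-\delta})\le I(Y;V|U)\max_{\sigma\le\sigma'\text{ in }\mathcal B}[\theta(\sigma')-\theta(\sigma)]. \tag{17}$$

*Proof.* See Appendix F. ∎

*Part (a):* The upper bounds follow from (9) and $\epsilon_*\le\epsilon$.

For the lower bounds, take any triple with $I(Y;V|U)\le\epsilon^2$, and put $J=I_L(Y;V|U)$. Choose $N\ge1$ with $\delta\in\mathcal B$. Let $\theta(\sigma)=1$ when $|\sigma|$ is odd and $\theta(\sigma)=0$ otherwise. By (17), the process of Lemma 3 belongs to $\mathcal E_\epsilon$.

By (16), $h_L$ drops by $J$ at each odd-numbered step of every path in $\mathcal B$ that starts at the origin. Hence $\nu_L\ge J/2$ and $F_2(\delta)=\lceil|\delta|/2\rceil J$. By Lemma 1(a), the supremum of $J$ is $\omega_L(\epsilon^2)$, which proves (12). The statement on the order follows from Lemma 1(b).

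*Part (b):* Necessity follows from
$$H(Y_t|X_{t-\delta})-H(Y_t|X_{t-\delta'})\le I(Y_t;X_{t-\delta'}|X_{t-\delta}).$$
For sufficiency, apply Lemma 3 with $Y=V$ uniform on $\mathcal Y$, $U$ constant, and $\theta=1-h/\log|\mathcal Y|$. Then (16) gives the function $h$. By (13), the right side of (17) is at most $\epsilon^2$. ∎

## Appendix C: Proof of Theorem 3

*Part (a):* The function $g_L$ is bounded and non-decreasing. By (9),
$$\mathbb E\,h_L(\Delta)-\omega_L(\epsilon_*^2)\le\mathbb E\,g_L(\Delta)\le\mathbb E\,g_L(\Delta')\le\mathbb E\,h_L(\Delta').$$
For $L\in\mathcal M$, the error is at most $\epsilon_*^2$. Deterministic age vectors and (5) show that the supremum equals $\epsilon_*^2$.

*Part (b):* Apply (5) with $X=(X_{t-\Delta},\Delta)$ and $Z=(X_{t-\Delta'},\Delta')$. ∎

## Appendix D: Proof of Lemma 1

We first show that
$$\Gamma_L(\eta)=\sup_{(Y,V)}\big\{I_L(Y;V)-I(Y;V)/\eta\big\}. \tag{18}$$
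The Gibbs variational inequality states that
$$\sum_a\mu(a)L(y,a)+\tfrac1\eta D(\mu\|\pi)\ge\ell_\pi(y), \tag{19}$$
with equality when $\mu(a)\propto\pi(a)e^{-\eta L(y,a)}$.

Given $(Y,V)$ and a decision rule $A=\psi(V)$, let $\pi$ be the law of $A$. Apply (19) with $\mu=P_{A|Y=y}$ and average over $y$. Since $I(Y;A)\le I(Y;V)$,
$$\mathbb E\,L(Y,A)+I(Y;V)/\eta\ge\mathbb E\,\ell_\pi(Y)\ge H_L(P_Y)-\Gamma_L(\eta).$$
Taking the infimum over $\psi$ proves "$\ge$" in (18).

Conversely, given $q$ and $\pi$, let $Y\sim q$. Given $Y=y$, draw $V$ from the distribution attaining equality in (19). Then $H_L(Y|V)\le\mathbb E\,L(Y,V)$ and $I(Y;V)\le\mathbb E\,D(P_{V|Y}\|\pi)$. Hence $H_L(Y|V)+I(Y;V)/\eta\le\mathbb E\,\ell_\pi(Y)$, which proves "$\le$".

*Part (a):* Let $S(r)$ be the supremum in the statement. It is bounded and non-decreasing, and $S(0)=0$. It is also concave, because two triples can be mixed with the mixing coin included in $U$. Applying (18) conditionally on $U$ gives
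$$\Gamma_L(\eta)=\sup_{s\ge0}\{S(s)-s/\eta\}. \tag{20}$$
In particular, $\omega_L\ge S$.

For $r>0$, let $\lambda\ge0$ be a supergradient of $S$ at $r$. If $\lambda>0$, then $\eta=1/\lambda$ gives $r/\eta+\Gamma_L(\eta)=S(r)$. If $\lambda=0$, then $\Gamma_L(\eta)\le S(r)$ for all $\eta$, and we let $\eta\to\infty$. In both cases $\omega_L(r)=S(r)$.

By uniform continuity, each $\gamma>0$ has a constant $C$ with $|H_L(p)-H_L(q)|\le\gamma+C\|p-q\|_1^2$ for all $p,q$. Pinsker's inequality gives $S(r)\le\gamma+2Cr$. Thus $S(r)\to0$ as $r\downarrow0$, and $0\le\omega_L(0)\le S(r)$ forces $\omega_L(0)=0$.

*Part (b):* By (18), $\Gamma_L(\eta)=0$ exactly when $I(Y;V)-\eta I_L(Y;V)\ge0$ for all $(Y,V)$. This is Jensen's inequality for $H-\eta H_L$ over all finite mixtures, so it is equivalent to concavity. By (20), it is also equivalent to $S(r)\le r/\eta$ for all $r$. Finally, $S(r)/r$ is non-increasing, so its limit at zero is $\sup_{r>0}S(r)/r=1/\eta_L$.

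*Part (c):* Hoeffding's lemma gives $\ell_\pi(y)\ge\sum_a\pi(a)L(y,a)-\eta B^2/8$. Hence $\Gamma_L(\eta)\le\eta B^2/8$, and the claim follows by optimizing over $\eta$ in (1). ∎

## Appendix E: Proof of Lemma 2

Let $Q$ attain the minimum in (3). The quantities $H_L(Y|X)$ and $H_L(Y|Z)$ are the same under $P$ and $Q$. Under $Q$, their difference is at most $I_L(Y;Z|X)$. Lemma 1(a) now gives (4), and Lemma 1(b) gives "$\le$" in (5).

It remains to construct losses in $\mathcal M_\infty$ that approach equality.

*Step 1: dual variables.* Let $M$ be the maximum of $H_Q(Y|X,Z)$ over the couplings in (3), so that
$$\mathsf{UI}(Y;Z\setminus X)=H(Y|X)-M.$$
The dual of this program was studied in [20]. We derive the form needed here. For real arrays $\alpha(y,x)$ and $\beta(y,z)$, and any distribution $Q$ on $\mathcal Y\times\mathcal X\times\mathcal Z$, put
$$\Lambda(Q;\alpha,\beta)=H_Q(Y|X,Z)+(\mathbb E_P-\mathbb E_Q)\big[\alpha(Y,X)+\beta(Y,Z)\big].$$
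The infimum over $(\alpha,\beta)$ equals $H_Q(Y|X,Z)$ if $Q$ is feasible in (3), and equals $-\infty$ otherwise.

The function $\Lambda$ is continuous and concave in $Q$ on a compact convex set, and it is affine in $(\alpha,\beta)$. The minimax theorem [21] therefore gives $M=\inf_{\alpha,\beta}\max_Q\Lambda$. Maximizing first over $Q_{Y|X,Z}$ and then over $Q_{X,Z}$ yields
$$M=\inf_{\alpha,\beta}\Big\{\mathbb E_P\alpha+\mathbb E_P\beta+\max_{x,z}\log\sum_ye^{-\alpha(y,x)-\beta(y,z)}\Big\}.$$
Adding a constant to $\alpha$ leaves the expression in braces unchanged. So, for each $\gamma>0$, there are arrays with
$$\sum_ye^{-\alpha(y,x)-\beta(y,z)}\le1\ \text{ for all }x,z,\qquad \mathbb E_P\alpha+\mathbb E_P\beta\le M+\gamma. \tag{21}$$

*Step 2: a nearly extremal loss.* Let the actions be probability vectors $w$ on $\mathcal Z$, and set
$$L_0(y,w)=-\log\sum_zw_ze^{-\beta(y,z)}.$$
This is the loss of log-optimal investment [22], with one asset for each value of $Z$. Choosing the point mass at the observed $z$ gives
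$$H_{L_0}(Y|Z)\le\mathbb E_P\beta. \tag{22}$$

Now fix $x$ and $w$. By (21), the numbers $r(y)=e^{-\alpha(y,x)-L_0(y,w)}$ sum to at most one. Therefore
$$\mathbb E\big[L_0(Y,w)+\alpha(Y,x)\,\big|\,X=x\big]=\mathbb E[-\log r(Y)\,|\,X=x]\ge H(Y|X=x).$$
Minimizing over $w$ and averaging over $x$ gives
$$H_{L_0}(Y|X)\ge H(Y|X)-\mathbb E_P\alpha. \tag{23}$$
Combining (21)–(23), we obtain
$$H_{L_0}(Y|X)-H_{L_0}(Y|Z)\ge\mathsf{UI}(Y;Z\setminus X)-\gamma. \tag{24}$$

*Step 3: smoothing.* Let $n=|\mathcal Z|$ and $0<\lambda<1$. On the compact convex set $\mathcal A_\lambda$ of probability vectors with all $w_z\ge\lambda/(2n)$, define the bounded loss
$$L_\lambda(y,w)=(1-\lambda)L_0(y,w)-\frac\lambda n\sum_z\log w_z.$$
The function $e^{-L_\lambda(y,\cdot)}$ is a weighted geometric mean of positive linear functions, so it is concave. Hence the mean action under any $\pi$ satisfies Vovk's condition with $\eta=1$.

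For a distribution $q$, minimize $\sum_yq(y)L_\lambda(y,w)$ over all strictly positive probability vectors $w$. The objective is strictly convex and diverges at the boundary, so it has a unique minimizer. With a Lagrange multiplier $\mu$, the minimizer satisfies
$$(1-\lambda)\sum_yq(y)\frac{e^{-\beta(y,z)}}{\sum_{z'}w_{z'}e^{-\beta(y,z')}}+\frac{\lambda}{nw_z}=\mu\quad\text{for all }z.$$
Multiplying by $w_z$ and summing gives $\mu=1$. Hence $w_z\ge\lambda/n$, and the minimizer lies in the relative interior of $\mathcal A_\lambda$.

The objective is smooth in $(q,w)$, and its Hessian in $w$ is positive definite for every $q$ in the closed simplex. By the implicit function theorem, the minimizer and the minimum value are infinitely differentiable in $q$ up to the boundary. Thus $L_\lambda\in\mathcal M_\infty$.

Finally, let $w^*$ be an optimal action for $L_0$ under $q$. The added term in $L_\lambda$ is non-negative. Using this for the lower bound, and the action $w_z=(1-\lambda)w^*_z+\lambda/n$ for the upper bound, we get
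$$0\le H_{L_\lambda}(q)-(1-\lambda)H_{L_0}(q)\le-\log(1-\lambda)+\lambda\log(n/\lambda).$$
Hence $H_{L_\lambda}\to H_{L_0}$ uniformly as $\lambda\downarrow0$. By (24), the supremum over $\mathcal M_\infty$ is at least $\mathsf{UI}(Y;Z\setminus X)-\gamma$. Since $\gamma>0$ is arbitrary, the proof is complete. ∎

## Appendix F: Proof of Lemma 3

We use additive secret sharing [23], with one secret for each age vector.

*Construction.* Let $T$ be uniform on $[0,1]$ and independent of $(Y,U,V)$. For $\sigma\in\mathcal B$, let $V_\sigma=V$ if $T\le\theta(\sigma)$, and let $V_\sigma$ be an erasure symbol otherwise. Identify the alphabet of $V_\sigma$ with a finite cyclic group.

Given these variables, draw shares $S_{\sigma,1},\ldots,S_{\sigma,m}$ uniformly subject to $\sum_lS_{\sigma,l}=V_\sigma$, independently for different $\sigma$. Any proper subset of the shares of one secret is uniform and independent of $(Y,U,V,T)$. For $1\le l\le m$ and $0\le k\le N$, form the packet
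$$R_{l,k}=\big(U,\ (S_{\sigma,l})_{\sigma\in\mathcal B:\ \sigma_l=k}\big).$$
Take independent copies of this whole system, indexed by $t\in\mathbb Z$, and set
$$Y_t=Y^{(t)},\qquad X_{l,t}=\big(R^{(t+k)}_{l,k}\big)_{k=0}^N.$$
This process is stationary and finite-valued.

*Posterior of the target.* From copy $t$, the feature $X_{l,t-j}$ contains exactly $R^{(t)}_{l,j}$ if $j\le N$, and nothing otherwise. The other copies are independent of copy $t$ and can be ignored.

Fix $\delta\le\delta'$. The pair $(X_{t-\delta},X_{t-\delta'})$ contains all shares of $V_\sigma$ precisely when $\sigma$ belongs to
$$\mathcal C=\{\sigma\in\mathcal B:\ \sigma_l\in\{\delta_l,\delta'_l\}\text{ for all }l\}.$$

Suppose first that $\delta\in\mathcal B$, so that $\delta\in\mathcal C$. The observed packets determine $(U,(V_\sigma)_{\sigma\in\mathcal C})$. Their conditional law given $(Y,U,V,T)$ depends only on this tuple, so the tuple is sufficient for $Y$. It reveals $V$ with probability $\max_{\mathcal C}\theta$, and its erasure pattern is independent of $(Y,U,V)$. Hence
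$$H_L(Y_t|X_{t-\delta},X_{t-\delta'})=H_L(Y|U)-\Big(\max_{\sigma\in\mathcal C}\theta(\sigma)\Big)I_L(Y;V|U). \tag{25}$$
Taking $\delta'=\delta$ gives (16). Subtracting (25) from (16) for the logarithmic loss gives (17), because every $\sigma\in\mathcal C$ satisfies $\sigma\ge\delta$.

If $\delta\notin\mathcal B$, then $\mathcal C$ is empty. When $\min_l\delta_l\le N$, both $X_{t-\delta}$ and the pair have the sufficient statistic $U$. Otherwise both are independent of $Y_t$. In either case the left side of (17) is zero. ∎
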